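# Unbiased Tail Simulation for Exponential Integrals of Continuous Gaussian Fields, in Polynomial Time for Doubling Hölder Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $w(b)=P(\int_T e^{\sigma(t)f(t)+\mu(t)}dt>e^b)$ for large $b$. Here $f$ is a continuous Gaussian field on a compact set $T\subset\mathbb R^d$ that satisfies a volume condition at a maximizer of $\sigma$. We construct a weakly efficient estimator with no discretization bias and finite expected cost. For Hölder fields, relative error $\eta$ costs $e^{O(\log^2b)}\eta^{-2}$ real operations in every dimension, whereas the bound of Liu and Xu is $e^{O(b\log b)}\eta^{-2-3d/\beta}$ up to logarithms, with $\beta$ the Hölder exponent. If the canonical metric of $f$ is also doubling, the cost is $b^{O(1)}\eta^{-2}$. Neither stationarity nor differentiability is assumed.

## 1. INTRODUCTION

Let $T\subset\mathbb R^d$ be compact, with Lebesgue measure $\operatorname{mes}(T)>0$. Let $f$ be a continuous Gaussian field on $T$ with mean zero, unit variance and covariance $C(s,t)$. For continuous functions $\mu$ and $\sigma>0$, put

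$$\mathcal I=\int_Te^{\sigma(t)f(t)+\mu(t)}dt,\qquad w(b)=P(\mathcal I>e^b),\qquad \sigma_T=\max_T\sigma .$$

The problem is to compute $w(b)$ to a prescribed relative accuracy when $b$ is large.

### 1.1. Motivations

The variable $\mathcal I$ describes a large lognormal portfolio, the average price in an Asian option, and the total intensity of a log-Gaussian Cox process. The fields in such models are often nondifferentiable. A grid method then has to simulate a very long Gaussian vector to make its bias small relative to $w(b)$.

### 1.2. Literature and contribution

The closest work is [Liu and Xu 2014a], which treats Hölder fields by shifting the field at one random site and replacing $\mathcal I$ by a lattice sum. Their Theorem 2.3 obtains relative bias $\eta$ with about $(b^{2+\epsilon}/\eta)^{d/\beta}$ lattice points. Their Theorem 2.4 proves weak efficiency for the lattice probability, through a relative second moment bound $e^{O(b\log b)}$. Their Remark 2.5 names the dependence on $d$ as a limitation.

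[Liu and Xu 2014b] obtain polynomial time for smooth stationary fields with constant $\sigma$, again by discretization, and leave nondifferentiable fields open. For the supremum, polynomial and constant time algorithms appear in [Adler et al. 2012; Li and Liu 2015]. Sums of a fixed number of lognormals are treated in [Asmussen et al. 2011]. [Jacquier et al. 2026] prove small-time large deviations for rough exponential integrals.

We remove the bias altogether and reduce the dependence on both $b$ and $\eta$. The table lists upper bounds on the total cost of relative error $\eta$ for large $b$. The precise conditions, including the volume condition on $T$, are in Section 2.3.

| Method | Fields | Bias | Cost |
|---|---|---|---|
| Liu and Xu [2014a] | Hölder | yes | $e^{O(b\log b)}\eta^{-2-3d/\beta}$, up to logarithms |
| This paper | continuous | none | $e^{o(b^2)}\eta^{-2}$ |
| This paper | Hölder | none | $e^{O(\log^2b)}\eta^{-2}$ |
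| This paper | Hölder and doubling | none | $b^{O(1)}\eta^{-2}$ |

For Hölder fields without doubling, a polynomial bound still holds outside a set of levels $b$ of arbitrarily small upper logarithmic density. We also show that no exponent of $1/\eta$ below $2$ works in all dimensions, and that the exponent of $b$ must grow with $d/\beta$.

Our change of measure is a self-reinforcing walk in the Cameron–Martin space, which builds the shift from order $b$ sites. Several known ideas enter the construction.

- Selecting among weighted candidates goes back to [Rosenbluth and Rosenbluth 1955]. [Blanchet et al. 2026] use it for a different rare event.
- Lyapunov bounds on second moments follow [Blanchet and Glynn 2008]. The loss of order $1/j$ at step $j$ of our walk parallels the regret of follow-the-leader on a ball [Huang et al. 2017].
- Malliavin integration by parts is combined with multilevel simulation in [Altmayer and Neuenkirch 2015; Blanchet and Liu 2017].
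- Removing bias by a random level is due to [McLeish 2011; Rhee and Glynn 2015]; see [Blanchet et al. 2019] for functions of means. We combine it with the higher-order jackknife of [Schucany et al. 1971]; compare [Lemaire and Pagès 2017].

Section 2 gives the algorithm and the theorems, and Section 3 gives examples. The theorems are proved in Section 4 and the lemmas in Section 5.

## 2. MAIN RESULTS

### 2.1. Preliminaries of rare-event simulation

An unbiased estimator $L_b$ of $w(b)$ is *weakly efficient* if $\log EL_b^2/(2\log w(b))\to1$. It has *bounded relative error* if $EL_b^2/w(b)^2$ is bounded. Given $\eta,\delta\in(0,1)$, we want an output $Z_b$ with

$$P(|Z_b/w(b)-1|>\eta)\le\delta. \tag{1}$$

By Chebyshev's inequality, the average of $\lceil\eta^{-2}\delta^{-1}EL_b^2/w(b)^2\rceil$ independent copies suffices.

We charge unit cost for a real arithmetic operation or elementary function, a value of $\mu$, $\sigma$ or $C$, a uniform or normal variate, and a uniform point of $T$. Simulating $f$ at $M$ points costs $O(M^3)$. The numbers $\sigma_T$ and $\operatorname{mes}(T)$ and a bound on $|\mu|$ are known. The letter $\kappa$ denotes positive constants that may change from line to line and never depend on $b$, $\eta$ or $\delta$.

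Adding one constant to both $\mu$ and $b$ leaves the problem unchanged. We therefore assume that $\nu(dt)=e^{\mu(t)}dt$ is a probability measure. The algorithm does not need the normalizing constant. Its weights involve only $\mu-b$, and the tuning rules below remain valid if $b$ is underestimated by a bounded amount.

### 2.2. The change of measure

Let $X=\sigma f$, with covariance $K$ and Cameron–Martin space $\mathcal H$. Write $K_t=K(t,\cdot)$, so that $h(t)=\langle h,K_t\rangle$ for $h\in\mathcal H$ and $\|K_t\|=\sigma(t)$. For $S\in\mathcal H$ and $k\ge1$, define

$$m(dt)=e^{S(t)-b}\nu(dt),\qquad J=\int_Te^{X(t)}m(dt),\qquad v_k(S)=E[J^{-k};J>1].$$

Fix a radius $r>0$. For sites $t_1,t_2,\dots$ put

$$S_j=K_{t_1}+\dots+K_{t_j},\qquad \bar k=\lceil2r/\sigma_T\rceil,\qquad \tau=\bar k\wedge\inf\{j:\|S_j\|\ge r\}.$$

Suppose that, given $X$, the sites were independent with law $e^Xd\nu/\mathcal I$. The probabilities of the events $\{\tau=k\}$ would sum to one. This fact and the Cameron–Martin formula give

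$$\begin{aligned}w(b)&=\sum_{k\le\bar k}\int_{\{\tau=k\}}E\big[e^{X(t_1)+\dots+X(t_k)}\mathcal I^{-k};\mathcal I>e^b\big]\,d\nu^{\otimes k}\\&=\sum_{k\le\bar k}\int_{\{\tau=k\}}e^{\|S_k\|^2/2-kb}\,v_k(S_k)\,d\nu^{\otimes k}.\end{aligned}\tag{2}$$

Fix an integer $n$. For a positive continuous function $g$, a *weighted draw* $(\zeta,t)$ from $g$ is made as follows. Take independent uniform points $U_1,\dots,U_n$ of $T$ and set $\omega_i=\operatorname{mes}(T)e^{\mu(U_i)}g(U_i)$. Let $\zeta=n^{-1}\sum_i\omega_i$, and choose $t=U_i$ with probability proportional to $\omega_i$. Given the $U_i$, the mean of $\zeta\varphi(t)$ is $n^{-1}\sum_i\omega_i\varphi(U_i)$. Hence, for $\varphi\ge0$,

$$E[\zeta\varphi(t)]=\int\varphi g\,d\nu,\qquad E[\zeta^2\varphi(t)]\le\Big(\int g\,d\nu+\frac{\kappa\sup g}{n}\Big)\int\varphi g\,d\nu. \tag{3}$$

The walk starts at $S_0=0$. At step $j$ it takes a weighted draw $(\zeta_j,t_j)$ from $g_{S_{j-1}}$, where

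$$g_S(t)=\exp\{r(\|S+K_t\|-\|S\|)-b\}.$$

It stops at time $\tau$ and receives the weight

$$W=\exp\{\|S_\tau\|^2/2-r\|S_\tau\|\}\prod_{j\le\tau}\zeta_j .$$

The product of the $g_{S_{j-1}}(t_j)$ telescopes, so (2) and (3) yield

$$E[W\,v_\tau(S_\tau)]=w(b). \tag{4}$$

We always have $r/\sigma_T\le\tau\le\bar k$ and $\|S_\tau\|\le r+\sigma_T$.

### 2.3. The algorithm and efficiency results

It remains to estimate $v_k(S)$ without bias from finitely many values of $X$. We do this by expressing it through a smooth function of three integrals.

Let $\mathcal P_j$ be the set of functionals

$$\int_{T^j}Q\;e^{X(s_1)+\dots+X(s_j)}\,m(ds_1)\cdots m(ds_j),$$

where $Q$ is a polynomial in the variables $X(s_i)$ and $K(s_i,s_{i'})$. Then $\mathcal P_j\mathcal P_{j'}\subset\mathcal P_{j+j'}$. Define

$$\nabla_tF=\frac{d}{d\epsilon}F(X+\epsilon K_t)\Big|_{\epsilon=0},\qquad \partial F=\int e^{X(t)}\nabla_tF\,m(dt).$$

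The operator $\partial$ maps $\mathcal P_j$ to $\mathcal P_{j+1}$. It replaces $Q$ by $\sum_{i\le j}K(s_i,s_{j+1})(Q+Q_i)$, where $Q_i$ is the derivative of $Q$ in the variable $X(s_i)$. Put

$$\Gamma=\partial J=\Big\|\int e^{X(t)}K_t\,m(dt)\Big\|^2,\qquad A=\int(X(t)-K(t,t))e^{X(t)}m(dt),$$

$$B_0=1,\qquad B_{i+1}=\Gamma(AB_i-\partial B_i)+(2i+1)B_i\,\partial\Gamma. \tag{5}$$

By induction $B_i\in\mathcal P_{3i}$. The polynomial $Q_*$ that this recursion produces for $B_5$ is the same for all fields.

From 15 independent weighted draws $(\zeta_i',s_i)$ from $e^{S-b}$, independent of $X$, form

$$\xi=\Big(\zeta_1'e^{X(s_1)},\ \ K(s_1,s_2)\prod_{i\le2}\zeta_i'e^{X(s_i)},\ \ Q_*\prod_{i\le15}\zeta_i'e^{X(s_i)}\Big).$$

By (3), $E[\xi\mid X]=(J,\Gamma,B_5)$.

Let $G_0(x)=x^{-k}1_{\{x>1\}}$ and $G_{i+1}(x)=\int_{-\infty}^xG_i$. These are elementary functions. Fix a $C^4$ piecewise polynomial $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Set $H_{-1}=0$ and

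$$H_\ell(x,y,z)=G_5(x)\,z\,y^{-10}\chi((\ell+1)^2y),\qquad \ell\ge0,$$

with the value $0$ for $y\le0$.

**Algorithm 1.**

*Step 1.* Run the walk. Set $S=S_\tau$ and $k=\tau$.

*Step 2.* Draw a level $\ell\ge0$ with probability $p_\ell=(1-2^{-7/2})2^{-7\ell/2}$.

*Step 3.* Generate $8\cdot2^\ell$ copies of $\xi$, using independent draws and one common field $X$. To do so, draw all $120\cdot2^\ell$ sites first, then simulate $X$ at those sites under its original law. Split the copies into eight equal blocks, with means $\bar\xi_1,\dots,\bar\xi_8$.

*Step 4.* Let $\mathsf M_jH$ be the average of $H(j^{-1}\sum_{i\in I}\bar\xi_i)$ over all $j$-element subsets $I$ of $\{1,\dots,8\}$. Compute

$$\Delta_\ell=\tfrac13(8\mathsf M_8-6\mathsf M_4+\mathsf M_2)H_\ell-\tfrac13(8\mathsf M_4-6\mathsf M_2+\mathsf M_1)H_{\ell-1}.$$

Set $\hat v=\Delta_\ell/p_\ell$ and output $L_b=W\hat v$.

We use the following conditions.

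**B1.** The field $f$ is almost surely continuous, with mean zero and unit variance. The functions $\mu$ and $\sigma>0$ are continuous. For some maximizer $t_*$ of $\sigma$, every neighborhood of $t_*$ meets $T$ in positive measure.

**B2.** For some $\beta\in(0,1]$ and all $s,t\in T$, we have $|\sigma(s)-\sigma(t)|\le\kappa|s-t|^\beta$ and $1-C(s,t)\le\kappa|s-t|^{2\beta}$. Also $\operatorname{mes}\{t\in T:|t-t_*|\le\epsilon\}\ge\epsilon^d/\kappa$ for $\epsilon\le1$.

**B3.** The canonical pseudometric $\rho(s,t)=\sqrt{2-2C(s,t)}$ is doubling. That is, for some $N_0$ and all $\epsilon>0$, each subset of $T$ of $\rho$-diameter at most $2\epsilon$ is a union of $N_0$ sets of $\rho$-diameter at most $\epsilon$.

The Hölder bounds in B2 follow from conditions A2 and A3 of [Liu and Xu 2014a]. The volume bound holds for convex bodies and Lipschitz domains, and is used implicitly in the proof of their Lemma 4.3.

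For $\lambda\in[0,1]$, define

$$\psi_\lambda(r)=\sup_{\|h\|\le1}\log\int\exp\{r[(1-\lambda)h(t)+\lambda\sigma(t)]\}\,\nu(dt),$$

$$\psi=\psi_0,\qquad \Lambda(r)=\sigma_Tr-\psi(r),\qquad D(r)=\psi_{1/2}(r)-\psi(r).$$

One may read $e^{-\Lambda(r)}$ as the volume of a high peak, and $D(r)$ as a dimension of the field at the scale of that peak.

**THEOREM 2.1.** *Assume B1 and fix $c_0>0$. Let $b$ be sufficiently large, and let $r$ and $n$ satisfy*

$$b/2\le\psi(r)\le b,\qquad n\ge c_0\,b\,e^{\Lambda(r)}.$$

*Then $EL_b=w(b)$, and Algorithm 1 has expected cost at most $\kappa nb^2$. With $\gamma=b-\psi(r)$,*

$$\frac{EL_b^2}{w(b)^2}\le\kappa\Big(1+\frac r{\sigma_T}\Big)^{8D(r)}\exp\Big\{6\Lambda(r)+\frac{3\gamma(\Lambda(r)+\gamma)}{\sigma_T^2}\Big\}. \tag{6}$$

*The constant $\kappa$ does not depend on $r$ or $n$.*

**THEOREM 2.2.** *The following hold for all $b$ above a threshold that does not depend on $\eta$ or $\delta$.*

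*(a) Under B1, the choice $r=b/\sigma_T$ and a suitable $n=e^{o(b)}$ make $L_b$ unbiased and weakly efficient, with expected cost $e^{o(b)}$.*

*(b) Under B1 and B2, the choice $r=b/\sigma_T$ and $n=\lceil b^{1+d/\beta}\rceil$ achieves (1) at expected cost at most $e^{\kappa\log^2b}\eta^{-2}\delta^{-1}$.*

*(c) Under B1–B3, there is $p<\infty$ such that (1) is achieved at expected cost at most $\kappa b^p\eta^{-2}\delta^{-1}$. This includes the cost of choosing $r$.*

*(d) Under B1 and B2, for each $\epsilon>0$ the conclusion of (c) holds for all large $b$ outside a set $\mathcal E$ with*

$$\limsup_{x\to\infty}\frac1{\log x}\int_{\mathcal E\cap[1,x]}\frac{db}b\le\epsilon.$$

*Here $p$, $\kappa$ and the threshold may depend on $\epsilon$.*

The proof of (c) also shows that, under B1–B3, an average of polynomially many copies of $L_b$ is an unbiased estimator with bounded relative error and polynomial expected cost. The next result limits what any method can achieve.

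**PROPOSITION 2.3.** *Let $T=[0,1]^d$ and $C\equiv1$. Consider all inputs with $1\le\sigma\le2$ and $|\mu|\le1$, both $\beta$-Hölder with constant $2$ and with $\mu$ not normalized. These inputs satisfy B1–B3. Suppose a randomized algorithm is given $\sigma_T$, evaluates $(\mu,\sigma)$ at no more than $N$ adaptively chosen points, and achieves (1) on every input, with $\eta,\delta\le1/4$. Then, for large $b$,*

$$N\ge\kappa^{-1}\max\{(b/\log b)^{d/\beta},\ (b/\eta)^{2d/(d+2\beta)}\}.$$

*Remark 2.4.* We do not prove a polynomial bound at every level under B1 and B2 alone. The exponents are not optimized, the constants arising from Steps 2–4 are very large, and $L_b$ can be negative. The results are complexity guarantees, and we report no numerical experiments.

## 3. EXAMPLES

Let $T$ be a cube, let $\sigma>0$ be Hölder, and let $\mu$ be continuous. Suppose that, near the diagonal,

$$1-C(s,t)\asymp\sum_{i=1}^d|s_i-t_i|^{\alpha_i},\qquad 0<\alpha_i\le2 .$$

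Then B1 and B2 hold for a continuous version of $f$. On each small subcube, $\rho$ is comparable to $\max_i|s_i-t_i|^{\alpha_i/2}$, whose balls are boxes. This metric is doubling, and doubling is preserved by finite unions, so B3 holds.

Theorem 2.2(c) therefore covers Ornstein–Uhlenbeck processes and standardized fractional Brownian fields away from the origin. It covers the covariances $e^{-|s-t|^\alpha}$ for all $\alpha\in(0,2]$, and hence every example simulated in [Liu and Xu 2014a]. The maxima of $\sigma$ and $\mu$ may have any number and shape.

## 4. PROOF OF THE THEOREMS

Lemmas are stated when first needed and proved in Section 5.

Since $h(t)\le\sigma(t)$ for $\|h\|\le1$, the function $\psi_\lambda(r)$ is nondecreasing in $\lambda$ and at most $\sigma_Tr$. By Hölder's inequality it is convex in $\lambda$ and in $r$ separately. Also $\psi(0)=0$, and $\psi$ is nondecreasing and $\sigma_T$-Lipschitz. Thus $\Lambda$ is nondecreasing and $0\le D\le\Lambda$.

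**LEMMA 4.1.** *Under B1, $\Lambda(r)=o(r)$ and $D(r)\le\Lambda(r)-\Lambda(r/2)$. Under B1 and B2, $\Lambda(r)\le(d/\beta)\log r+\kappa$ for $r\ge1$. Under B1 and B3, $D$ is bounded.*

**PROOF OF THEOREM 2.1.**

*The main idea.* The norm of $\mathcal H$ is nearly linear far from the origin. As a result, $\int g_S\,d\nu$ exceeds $e^{-\gamma}$ by a factor of at most $e^{O(D/\|S\|)}$. The norm of the walk grows linearly, so these factors multiply to $b^{O(D)}$.

*The technical proof.* Write $\Lambda=\Lambda(r)$, $D=D(r)$ and $q=e^{-\gamma}\le1$. By Lemma 4.1, $r\asymp b$ and $\Lambda=o(b)$, uniformly over the permitted $r$.

**LEMMA 4.2.** *Under the hypotheses of Theorem 2.1, fix $S$ and $k$ with $\|S\|\le r+\sigma_T$ and $k\ge r/\sigma_T$. Then Steps 2–4 give $E\hat v=v_k(S)$ and $E\hat v^2\le\kappa b^{-2}$, uniformly in $S$ and $k$.*

Together with (4), this gives $EL_b=w(b)$ and

$$EL_b^2\le\kappa b^{-2}EW^2. \tag{7}$$

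One value of $S_j(t)$ costs $O(b)$, and $\|S+K_t\|^2=\|S\|^2+2S(t)+\sigma(t)^2$. So a weighted draw costs $O(nb)$ and the walk costs $O(nb^2)$. Steps 2–4 have expected cost $O(\sum_\ell p_\ell(nb2^\ell+2^{3\ell}))=O(nb)$.

We now bound $EW^2$. Let $x=\|S\|$ and $h=S/x$, with $h=0$ if $x=0$. Concavity of the square root gives

$$\begin{aligned}\|S+K_t\|-x&=\sqrt{(x+\sigma(t))^2-2x(\sigma(t)-h(t))}-x\\&\le\sigma(t)-\frac{x}{x+\sigma_T}(\sigma(t)-h(t)).\end{aligned}$$

Put $a(x)=\psi_{\sigma_T/(x+\sigma_T)}(r)-\psi(r)$. Then

$$\int g_S\,d\nu\le qe^{a(x)},\qquad \sup g_S\le e^{\sigma_Tr-b}=qe^\Lambda. \tag{8}$$

The function $a$ is nonincreasing, with $0\le a\le\Lambda$. By convexity in $\lambda$, we have $a(x)\le2\sigma_TD/(x+\sigma_T)$ for $x\ge\sigma_T$. From (3), (8) and the lower bound on $n$, a draw from $g_S$ satisfies

$$E[\zeta^2\varphi(t)]\le(1+\kappa/b)\,qe^{a(x)}\int\varphi g_S\,d\nu,\qquad\varphi\ge0. \tag{9}$$

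For $0\le x\le r+\sigma_T$, define

$$V(x)=\exp\Big\{\frac4{\sigma_T}\int_x^{r+\sigma_T}a\big((y-\sigma_T/2)_+\big)\,dy\Big\}.$$

Splitting the integral at $y=3\sigma_T/2$ shows that

$$1\le V(x)\le V(0)\le e^{6\Lambda}(1+r/\sigma_T)^{8D}. \tag{10}$$

Suppose $x<r$, and let $x'=\|S+K_t\|$. There are two cases.

- If $x'\ge x+\sigma_T/2$, then $V(x')\le e^{-2a(x)}V(x)$.
- Otherwise $g_S(t)\le qe^{\Lambda-\sigma_Tr/2}$. Since $x'\ge x-\sigma_T$, we also have $V(x')\le e^{4\Lambda}V(x)$.

By (8) and (9), for large $b$,

$$E[\zeta^2V(x')]\le(1+\kappa/b)\big(1+e^{6\Lambda-\sigma_Tr/2}\big)q^2V(x)\le(1+\kappa_1/b)\,q^2V(x)$$

with a constant $\kappa_1$. Thus $V(\|S_j\|)\{(1+\kappa_1/b)q^2\}^{-j}\prod_{i\le j}\zeta_i^2$, stopped at $\tau$, is a supermartingale. Since $r/\sigma_T\le\tau\le\kappa b$ and $q\le1$,

$$E\prod_{j\le\tau}\zeta_j^2\le\kappa V(0)q^{2r/\sigma_T}.$$

On $\{\|S_\tau\|\ge r\}$ we have $\|S_\tau\|^2-2r\|S_\tau\|\le\sigma_T^2-r^2$. Therefore

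$$E[W^2;\|S_\tau\|\ge r]\le\kappa V(0)q^{2r/\sigma_T}e^{-r^2}. \tag{11}$$

On $\{\|S_\tau\|<r\}$ we have $\tau=\bar k$ and

$$W^2\le e^{-r\|S_{\bar k}\|}\prod_{j\le\bar k}\zeta_j^2=\prod_{j\le\bar k}\zeta_j^2e^{-r(\|S_j\|-\|S_{j-1}\|)}.$$

To bound the mean of this product, let every walk run for $\bar k$ steps. By (9), which holds for all $S$, each factor has conditional mean at most

$$2qe^{\Lambda-b}=2q^2e^{2\Lambda-\sigma_Tr}\le q^2e^{-\sigma_Tr/2}.$$

As $\bar k\ge2r/\sigma_T$, it follows that

$$E[W^2;\|S_\tau\|<r]\le q^{2r/\sigma_T}e^{-r^2}. \tag{12}$$

**LEMMA 4.3.** *If $0<\psi(r)\le b$, then $w(b)\ge\bar\Phi(rb/\psi(r))$, where $\bar\Phi$ is the standard normal tail.*

Hence $w(b)^{-2}\le\kappa b^2\exp\{r^2b^2/\psi(r)^2\}$. With (7), (11) and (12), this gives $EL_b^2/w(b)^2\le\kappa V(0)e^\Theta$, where

$$\Theta=\frac{r^2b^2}{\psi(r)^2}-r^2-\frac{2r\gamma}{\sigma_T}=\frac{2r\gamma\Lambda}{\sigma_T\psi(r)}+\frac{r^2\gamma^2}{\psi(r)^2}.$$

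Since $\psi(r)/r\to\sigma_T$, inequality (6) follows from (10). ∎

**PROOF OF THEOREM 2.2.** For $r=b/\sigma_T$ we have $\gamma=\Lambda(r)$. By (6) and $D\le\Lambda$,

$$0\le\log\{EL_b^2/w(b)^2\}\le\kappa\{1+\Lambda(r)\log b+\Lambda(r)^2\}.$$

Under B1 the right side is $o(b^2)$. Moreover $-\log w(b)\ge b^2/\kappa$, because $\log\mathcal I\le\sup X$ and $\sup X$ has a Gaussian tail. Taking $n=\lceil be^{\Lambda(r)}\rceil$ proves (a). Under B2 the right side is $O(\log^2b)$, and $n=\lceil b^{1+d/\beta}\rceil$ is permitted. This proves (b).

For (c) and (d) we keep this $n$ and choose $r$ more accurately.

**LEMMA 4.4.** *Assume B1 and B2. Let $b$ be large, and suppose $D\le D_0$ on $[b/(2\sigma_T),2b/\sigma_T]$. A pilot computation of cost at most $\kappa b^{3+4d/\beta}\log^2(2/\delta)$ returns $r$ in this interval such that $0\le b-\psi(r)\le D_0+4$ with probability at least $1-\delta/2$.*

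When the pilot succeeds, (6) and Lemma 4.1 bound the product of the expected cost and the relative second moment by $\kappa b^p$, where $\kappa$ depends on $D_0$ and

$$p=3+8D_0+\{7+3\sigma_T^{-2}(D_0+4)\}\,d/\beta .$$

Apply Chebyshev's inequality with $\delta/2$. The cost of a replicate obeys the same bound when the pilot fails. Under B3, Lemma 4.1 supplies one $D_0$ for all $b$, which proves (c).

For (d), let $\bar D(b)=\Lambda(2b/\sigma_T)-\Lambda(b/(4\sigma_T))$. By Lemma 4.1, it bounds $D$ on the interval in Lemma 4.4. A change of variables gives

$$\int_1^x\bar D(b)\frac{db}b\le\int_{x/(4\sigma_T)}^{2x/\sigma_T}\Lambda(y)\frac{dy}y\le\frac{d\log8}{\beta}\log x+\kappa .$$

Take $D_0=d\log8/(\beta\epsilon)$ and $\mathcal E=\{b:\bar D(b)>D_0\}$, and apply Markov's inequality. ∎

**PROOF OF PROPOSITION 2.3.** Here $w(b)=\bar\Phi(z)$, where $z$ solves $\int e^{z\sigma+\mu}dt=e^b$. We use the inequality $\bar\Phi(z)\ge e^{zx}\bar\Phi(z+x)$ for $z,x\ge0$.

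Divide $T$ into $j^d$ equal cubes. Let $\phi_i(t)$ be the $\beta$th power of the sup-norm distance from $t$ to the complement of the $i$th cube in $\mathbb R^d$. Any combination of the $\phi_i$ with coefficients in $\{0,\pm1\}$ has Hölder constant at most $2$.

First take $\mu=0$ and $j=\lfloor c(b/\log b)^{1/\beta}\rfloor$. Compare $\sigma=1+\phi_1$ with $\sigma=1+\phi_1+\phi_i$ for $i\ge2$. All these inputs have the same $\sigma_T$ and have $z\ge b/2$. If $c$ is small enough, then for large $b$

$$\int(e^{z\phi_1}-1)\,dt\ge(2j)^{-d}\big(e^{z(4j)^{-\beta}}-1\big)\ge1.$$

So adding $\phi_i$ multiplies $\int e^{z\sigma}dt$ by at least $3/2$. This lowers the root $z$ by at least $\frac12\log\frac32$ and multiplies $w(b)$ by at least $e^{b/10}$. On the input $1+\phi_1$, the algorithm must therefore inspect each other cube with probability at least $1/2$. Hence $N\ge(j^d-1)/2$.

The second bound follows the argument of [Bakhvalov 1959]. Take $\sigma=1$ and $\mu=\sum_i\epsilon_i\phi_i$ with independent uniform signs, where $j$ is minimal with $j^d\ge2N$. Then $\int e^\mu dt$ is a constant plus $u\sum_i\epsilon_i$, where $u=\int\sinh\phi_1\,dt\asymp j^{-d-\beta}$.

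Success confines $\int e^\mu dt$ to an interval of length $\kappa\eta/b$ determined by the output. At least $j^d/2$ signs are unobserved. For a small absolute constant $c$, their sum falls in any interval of length $cj^{d/2}$ with probability at most $1/2$. Thus $\eta/b\ge j^{-d/2-\beta}/\kappa$, which gives the claim. ∎

## 5. PROOFS OF LEMMAS

We use Fernique's theorem, that $Ee^{c\|X\|_\infty^2}<\infty$ for some $c>0$ (see [Bogachev 1998]). We also use the following form of the Gaussian isoperimetric inequality [Borell 1975; Sudakov and Tsirelson 1974].

**LEMMA 5.1.** *If $\mathcal A$ is a Borel set of continuous functions with $P(X\in\mathcal A)\ge1/2$, then for $y\ge0$,*

$$P\big(X\notin\mathcal A+\{h\in\mathcal H:\|h\|\le y\}\big)\le e^{-y^2/2}.$$

Write $e_s=K_s/\sigma(s)$. Then $\|e_s\|=1$, $e_s(t)=\sigma(t)C(s,t)$ and $\|e_s-e_t\|=\rho(s,t)$.

**PROOF OF LEMMA 4.1.** The choice $h=e_{t_*}$ gives

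$$\Lambda(r)\le-\log\int e^{-r(\sigma_T-e_{t_*}(t))}\nu(dt).$$

The function $\sigma_T-e_{t_*}$ is continuous and vanishes at $t_*$, so $\Lambda(r)=o(r)$. Under B2 this function is at most $\kappa|t-t_*|^\beta$. Restricting the integral to $|t-t_*|\le r^{-1/\beta}$ gives the logarithmic bound. Also $\psi_{1/2}(r)\le\sigma_Tr/2+\psi(r/2)$, which says that $D(r)\le\Lambda(r)-\Lambda(r/2)$.

Now assume B3. If a closed set $B\ni s$ has $\rho$-diameter at most $r^{-1/2}$, then $r\sigma(t)\le re_s(t)+\sigma_T/2$ on $B$. Hence

$$\int_Be^{r\sigma}d\nu\le e^{\psi(r)+\sigma_T/2}.$$

For $\|h\|\le1$ we have

$$\sigma(t)-h(t)=\sigma(t)(1-\langle h,e_t\rangle)\ge\tfrac12(\min\sigma)\|e_t-h\|^2.$$

By B3, the shell $\{t:j-1\le\sqrt r\,\|e_t-h\|\le j\}$ is covered by $(4j)^{\log_2N_0}$ such sets $B$. Summing over shells,

$$\int e^{r(h+\sigma)/2}d\nu\le e^{\psi(r)+\sigma_T/2}\sum_{j\ge1}(4j)^{\log_2N_0}e^{-(\min\sigma)(j-1)^2/4}\le\kappa e^{\psi(r)}.\qquad∎$$

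**PROOF OF LEMMA 4.2.** All constants here are uniform in $S$, $k$ and $\ell$.

*Moments.* We have $m(T)\le e^{\psi(r+\sigma_T)-b}\le e^{\sigma_T^2}$. In a draw from $e^{S-b}$, each $\omega_i$ is at most $\kappa e^{\Lambda(r)}\le n$ for large $b$. Since $e^x\le1+2x$ on $[0,1]$, we get $Ee^{\zeta'}\le e^{2m(T)}\le\kappa$. So $\xi$ and $\xi_*=(J,\Gamma,B_5)$ have uniformly bounded moments of each order.

Given $X$, the copies of $\xi$ are independent with mean $\xi_*$. Put $R=\max_i|\bar\xi_i-\xi_*|$. The Marcinkiewicz–Zygmund inequality, applied conditionally on $X$, gives

$$ER^u\le\kappa_u2^{-u\ell/2},\qquad u\ge2. \tag{13}$$

*Nondegeneracy.* We claim that

$$P(J\ge1/2,\ \Gamma\le\epsilon)\le\kappa e^{-1/(50\epsilon)},\qquad\epsilon>0. \tag{14}$$

Regard $J$ as a functional of the path, and let $c=(3\sigma_T^2/2+\log8)/b<1$. By Jensen's inequality,

$$EJ(X-cS)\le e^{\sigma_T^2/2-b}\Big(\int e^Sd\nu\Big)^{1-c}\le e^{3\sigma_T^2/2-cb}=1/8.$$

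Thus $\mathcal A=\{x:J(x-cS)\le1/4\}$ has probability at least $1/2$. If $X-h\in\mathcal A$ with $h\in\mathcal H$, then $e^{-y}\ge1-y$ and the Cauchy–Schwarz inequality give

$$1/4\ge J(X-h-cS)\ge J(X)-\sqrt{\Gamma(X)}\,\|h+cS\|.$$

Since $\|cS\|\le\kappa$, the event in (14) forces $\|h\|\ge1/(4\sqrt\epsilon)-\kappa>1/(5\sqrt\epsilon)$ for small $\epsilon$. Lemma 5.1 proves (14). In particular, $\Gamma^{-1}1_{\{J\ge1/2\}}$ has all moments.

*Integration by parts.* Let $F$ be a $C^1$ function of finitely many elements of $\bigcup_j\mathcal P_j$, with the function and its gradient of polynomial growth. Differentiating the Cameron–Martin formula gives

$$E[X(t)e^{X(t)}F]=E[e^{X(t)}(K(t,t)F+\nabla_tF)].$$

All terms are bounded by $\kappa e^{\kappa\|X\|_\infty}$, so Fernique's theorem justifies the differentiation. Integration against $m$ yields $E[\partial F]=E[AF]$.

For $0\le i\le4$, apply this to $F=G_{i+1}(J)B_i(\Gamma+\epsilon)^{-2i-1}$. When $i=0$, first replace $G_0$ by nonnegative continuous functions increasing pointwise to it, replace $G_1$ by their antiderivatives, and pass to the limit. Every term vanishes on $\{J\le1\}$, so (14) permits letting $\epsilon\downarrow0$ by dominated convergence. Using $\partial J=\Gamma$ and (5), we obtain

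$$E[G_i(J)B_i\Gamma^{-2i}]=E[G_{i+1}(J)B_{i+1}\Gamma^{-2i-2}].$$

Hence, by dominated convergence once more,

$$v_k(S)=E[G_5(J)B_5\Gamma^{-10}]=\lim_{\ell\to\infty}EH_\ell(\xi_*). \tag{15}$$

*The variance.* For $1\le i\le5$ we have $0\le G_i(x)\le(1+|x|)^4/(k-1)$, and $G_5$ is $C^4$. So, on the ball of radius $R$ about $\xi_*$, all derivatives of $H_\ell$ and $H_{\ell-1}$ of orders $0$ to $4$ are bounded by

$$Y=\kappa b^{-1}(\ell+1)^{28}(1+|\xi_*|+R)^5 .$$

This ball contains every point at which Step 4 evaluates these functions. Write

$$3\Delta_\ell=(8\mathsf M_8-14\mathsf M_4+7\mathsf M_2-\mathsf M_1)H_\ell+(8\mathsf M_4-6\mathsf M_2+\mathsf M_1)(H_\ell-H_{\ell-1}). \tag{16}$$

The first operator annihilates every polynomial of degree at most three. To see this, expand a monomial of degree $u\in\{1,2,3\}$ at the point $j^{-1}\sum_{i\in I}\bar\xi_i$. After averaging over $I$, a term involving $s$ distinct blocks, $1\le s\le u$, has coefficient

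$$j^{-u}\,\frac{j(j-1)\cdots(j-s+1)}{8\cdot7\cdots(8-s+1)}.$$

This is a linear combination of $1$, $j^{-1}$ and $j^{-2}$. The weights $8,-14,7,-1$ at $j=8,4,2,1$ annihilate each of these three functions. Taylor's formula at $\xi_*$ now bounds the first term of (16) by $\kappa YR^4$.

The second term of (16) is at most $\kappa Y$ in absolute value. For $\ell\ge1$, the function $H_\ell-H_{\ell-1}$ vanishes unless $x>1$ and $y<\ell^{-2}$. So this term vanishes outside the event

$$\{R>\ell^{-2}/2\}\cup\{J\ge1/2,\ \Gamma\le2\ell^{-2}\}.$$

By (13) with $u=18$ and by (14), this event has probability at most $\kappa2^{-8\ell}$. The Cauchy–Schwarz inequality then gives, for all $\ell\ge0$,

$$E\Delta_\ell^2\le\kappa b^{-2}(\ell+1)^{56}2^{-4\ell}.$$

Consequently $E\hat v^2=\sum_\ell E\Delta_\ell^2/p_\ell\le\kappa b^{-2}$.

*The mean.* At level $\ell$, the quantity $E\mathsf M_jH$ is the expectation of $H$ at an average of $j2^\ell$ copies of $\xi$. So $\sum_{\ell\le L}E\Delta_\ell$ telescopes to $\frac13E(8\mathsf M_8-6\mathsf M_4+\mathsf M_2)H_L$, computed at level $L$. These coefficients sum to one. The partial sum therefore differs from $EH_L(\xi_*)$ by at most $\kappa E[YR]$, which tends to zero by (13). The series converges absolutely, and (15) gives $E\hat v=\sum_\ell E\Delta_\ell=v_k(S)$. ∎

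**PROOF OF LEMMA 4.3.** Let $r'>rb/\psi(r)$. Convexity and $\psi(0)=0$ give $\psi(r')>b$. So some $y\in\mathcal H$ with $\|y\|\le r'$ has $\int e^yd\nu>e^b$. Let $\pi$ be the probability measure proportional to $e^yd\nu$, and let $u=\int K_t\,\pi(dt)$. By Jensen's inequality,

$$\log\mathcal I>b+\int X\,d\pi-\langle y,u\rangle\ge b+\int X\,d\pi-r'\|u\|.$$

The variable $\int X\,d\pi$ is centered normal with variance $\|u\|^2$. Thus $w(b)\ge\bar\Phi(r')$, also when $u=0$. Let $r'$ decrease to $rb/\psi(r)$. ∎

**PROOF OF LEMMA 4.4.** Define

$$F_r(s)=\int\exp\{r\sigma(t)(1+C(s,t))/2\}\,\nu(dt).$$

The choice $h=e_s$ shows that $F_r(s)\le e^{\psi(r)+D(r)}\le e^{\psi(r)+\Lambda(r)}$. We first prove that

$$\nu\{s:F_r(s)\ge e^{\psi(r)}/4\}\ge e^{-2\Lambda(r)}/\kappa. \tag{17}$$

Choose $\|h\|\le1$ with $\int e^{rh}d\nu\ge e^{\psi(r)}/2$. Let $\pi$ be the probability measure proportional to $e^{rh}d\nu$. Put $u=\int K_t\,\pi(dt)$, $\bar\sigma=\int\sigma\,d\pi$ and $d\pi'=\sigma\,d\pi/\bar\sigma$. Then $\int e_s\,\pi'(ds)=u/\bar\sigma$. Jensen's inequality under $\pi'\otimes\pi$ gives

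$$\int F_r\,d\pi'\ge\frac{e^{\psi(r)}}2\exp\Big\{r\Big(\frac{\bar\sigma}2+\frac{\|u\|^2}{2\bar\sigma}-\langle h,u\rangle\Big)\Big\}\ge\frac{e^{\psi(r)}}2 .$$

By the upper bound on $F_r$, the set in (17) has $\pi'$-measure at least $e^{-\Lambda(r)}/4$. Since $d\pi'/d\nu\le\kappa e^{\Lambda(r)}$, inequality (17) follows.

The pilot uses the grid of radii $(b+i)/\sigma_T$, for integers $|i|\le(1+d/\beta)\log b$. It draws two independent uniform samples from $T$, each of size $n_0=\lceil b^{1+2d/\beta}\log(2/\delta)\rceil$. For each grid radius $r$ and each $s$ in the first sample, it estimates $F_r(s)$ by an average over the second sample. Let $\hat F_r$ be the largest of these estimates over $s$. The cost is $O(n_0^2\log b)$.

For a fixed $r$, the first sample misses the set in (17) with probability at most $\exp(-n_0e^{-2\Lambda(r)}/\kappa)$. The terms of each average lie in $[0,\kappa e^{\psi(r)+\Lambda(r)}]$. By Bernstein's inequality, the error of one average exceeds $\frac12\max\{F_r(s),e^{\psi(r)}/4\}$ with probability at most $2\exp(-n_0e^{-\Lambda(r)}/\kappa)$.

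Since $e^{\Lambda(r)}\le\kappa b^{d/\beta}$, a union bound shows the following for large $b$. With probability at least $1-\delta/2$,

$$e^{\psi(r)}/8\le\hat F_r\le2e^{\psi(r)+D(r)}\quad\text{at every grid radius.} \tag{18}$$

Return the largest grid radius with $\hat F_r\le e^b/8$, or the smallest grid radius if there is none. On the event (18), the smallest radius passes this test, because $\psi(r)+D(r)\le\sigma_Tr$. The largest radius fails it, because $\psi(r)>b$ there by Lemma 4.1.

The returned radius thus has $\psi(r)\le b$. Its successor $r'=r+1/\sigma_T$ fails the test, so $\psi(r')>b-D_0-\log16$. Since $\psi(r')\le\psi(r)+1$, we obtain $b-\psi(r)\le D_0+4$. ∎
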